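# Efficient Relative Error Regression for LTRC Data: the Variance Bound and the Exact Sup-Norm Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the relative error regression function when the response is left truncated and right censored (LTRC). The truncation and censoring times have an unknown joint law and are independent of the response and the covariates. We assume that the response lies in a compact subset of $(0,\infty)$, that the probability of being under observation is bounded below on its range, and that its conditional law varies continuously with the covariates. We construct a kernel estimator whose asymptotic variance is the minimum of a penalized least squares problem, and prove that no regular estimator does better. This variance never exceeds the inverse weighting variance or the conditional product-limit variance, and it can be smaller than both by an arbitrarily large factor. For a Hölder ball of known order and radius, in any dimension, we also find the exact constant in the local minimax sup-norm error. With a suitable kernel, the estimator comes within any prescribed factor $1+\varepsilon$ of this constant.

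*Keywords:* asymptotic efficiency, exact minimax constant, kernel estimator, relative error, strong uniform consistency, truncated-censored data.

## 1. Introduction

Lifetimes recorded in cohort studies are often incomplete at both ends: subjects who fail before entry are never seen, and follow-up may stop before failure. Let $Y>0$ be the lifetime, $X\in\mathbb R^d$ a covariate with density $v$, $T$ the truncation time and $W$ the censoring time. Put $Z=\min(Y,W)$ and $\delta=1_{\{Y\le W\}}$. The vector $(X,Z,T,\delta)$ is recorded only when $Z\ge T$. Our target is the predictor that minimizes the mean squared relative error. By Park and Stefanski (1998), it is
$$r(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}.$$

Kernel estimators of $r$ were studied by Jones et al. (2008) for complete data, by Altendji et al. (2018) under truncation, and by Khardani and Slaoui (2019) and Bouhadjera and Ould Saïd (2022) under censoring. Adjoudj, Bey, Guessoum and Tatachak (2025) treated LTRC data by inverse probability weighting (IPW) of the uncensored observations. Their Theorem 1 gives the almost sure uniform rate $O(\sqrt{\log n/(nh_n^d)}+h_n^2)$, and their Theorem 2 gives a normal limit. Under censoring alone, Maillot and Viallon (2009) obtained the exact uniform fluctuations of IPW regression estimators.

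A second approach conditions on $X$ and on the entry times. It leads to the conditional product-limit (PL) estimator of Iglesias-Pérez and González-Manteiga (1999). Wang, Ying and Xu (2024) and Morenz, Wolock and Carone (2024) developed debiased methods for the larger model in which $(T,W)$ may depend on $X$. Conditioning on entry times is known to lose information in two settings. One is a known truncation law (Vardi 1989; Asgharian and Wolfson 2005). The other is the additive hazards or Cox model with covariate-independent truncation (Huang and Qin 2013; Wu et al. 2018).

For completely observed Gaussian regression and white noise, exact sup-norm constants are due to Korostelev (1993) and Donoho (1994), and for random design to Bertin (2004) and Gaïffas (2007). To our knowledge, neither the best variance nor the best sup-norm constant was known for nonparametric regression with both truncation and censoring.

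In this paper we determine both, under the boundedness, positivity and continuity assumptions of Section 4.1.

- We identify the efficient variance and attain it (Theorem 2). It is strictly below the IPW and PL variances when censoring and entry are spread over the range of $Y$ (Proposition 1). The gain over both can be arbitrarily large (Section 5).
- We replace the order of magnitude in the uniform rate by an explicit constant (Theorem 1). For known smoothness parameters, a suitable kernel and bandwidth bring it within any factor $1+\varepsilon$ of the local minimax constant (Theorem 3).

The lower bounds hold even if the law of $(T,W)$ is known, while the estimator does not use that knowledge. The passage from a variance bound to a sup-norm constant follows the optimal recovery method of Korostelev and Donoho. The new elements are the variance bound, the estimator, and the control of the estimated weights up to the upper endpoint of $Y$.

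Section 2 fixes the notation and Section 3 defines the estimator. Section 4 contains the assumptions and results, Section 5 an explicit application, and Section 6 the proofs.

## 2. Model and notations

We assume that $(T,W)$ is independent of $(X,Y)$. The variables $T$ and $W$ may depend on each other. Let $F$ be the continuous distribution function of $Y$, let $\bar F=1-F$, and let $\mu=\mathbb P(Z\ge T)$. The observations $(X_i,Z_i,T_i,\delta_i)$, $1\le i\le n$, are iid under $\mathbf P=\mathbb P(\cdot\mid Z\ge T)$, with expectation $\mathbf E$. Define
$$\lambda(\cdot)=\mu^{-1}\mathbb P(T\le W,\ T\in\cdot),\qquad \nu(\cdot)=\mu^{-1}\mathbb P(T\le W,\ W\in\cdot),$$
$$w(y)=\mu^{-1}\mathbb P(T\le y\le W)=\lambda((-\infty,y])-\nu((-\infty,y)).$$
By independence,
$$\begin{gathered}\mathbf P(T\in dt)=\bar F(t)\lambda(dt),\qquad \mathbf P(Z\in dz,\delta=0)=\bar F(z)\nu(dz),\\ \mathbf P(Z\in dz,\delta=1)=w(z)F(dz),\qquad C(y):=\mathbf P(T\le y\le Z)=w(y)\bar F(y).\end{gathered}\tag{1}$$

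Let $M_x(dy)=v(x)F(dy\mid x)$, and write $\bar M(z)=M((z,\infty))$ for any measure $M$. Then
$$\begin{aligned}\mathbf P(X\in dx,Z\in dz,\delta=1)&=w(z)M_x(dz)\,dx,\\ \mathbf P(X\in dx,Z\in dz,\delta=0)&=\bar M_x(z)\nu(dz)\,dx.\end{aligned}\tag{2}$$
We denote by $v^\star$ the density of $X$ under $\mathbf P$. Put
$$r_l(x)=\int y^{-l}M_x(dy)\quad(l=1,2),\qquad \phi_x(y)=y^{-1}-r(x)y^{-2}.$$
Thus $r=r_1/r_2$ and $\int\phi_x\,dM_x=0$.

For a signed measure $\pi$ on $\mathbb R$, let $\|\pi\|$ be the supremum of $|\pi(I)|$ over intervals $I$. Let $\|f\|_{BV}$ be the sum of $\sup|f|$ and the total variation of $f$. For $\beta>0$, put $k=\lceil\beta\rceil-1$ and
$$[f]_\beta=\sup_{x\ne x'}\frac{\|D^kf(x)-D^kf(x')\|}{|x-x'|^{\beta-k}},$$
where the supremum is over the domain of $f$ and the norm is the operator norm.

## 3. Definition of the estimator

Given a function $\phi$ and a bounded function $q$, put $Vq(y)=\int_{(-\infty,y)}q\,d\nu$ and define the synthetic response
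$$U=\delta\,\frac{\phi(Z)-Vq(Z)}{w(Z)}+(1-\delta)\,q(Z).\tag{3}$$
By (2) and Fubini's theorem, for every $q$,
$$v^\star(x)\mathbf E[U\mid X=x]=\int\phi\,dM_x,\qquad v^\star(x)\mathbf E[U^2\mid X=x]=J(q;\phi,M_x,w,\nu),\tag{4}$$
where
$$J(q;\phi,M,w,\nu)=\int\frac{(\phi-Vq)^2}{w}\,dM+\int q^2\,\bar M\,d\nu .\tag{5}$$
The choice $q=0$ is inverse probability weighting. We minimize (5) instead. Put
$$Rf(z)=\frac1{\bar M(z)}\int_{(z,\infty)}f\,dM,$$
with $Rf(z)=0$ if $\bar M(z)=0$. By Lemma 1 below, the minimizer is linear in $\phi$ and has a version satisfying
$$q=Rp,\qquad p=(\phi-Vq)/w.\tag{6}$$
We always use this version.

Let $q_{l,x}$ be the minimizer for $(y^{-l},M_x,w,\nu)$, and let $U_l$ be (3) with $\phi(y)=y^{-l}$ and $q=q_{l,X}$. Let $(p_x,q_x)$ solve (6) for $(\phi_x,M_x,w,\nu)$, and let $J_x^*$ be the corresponding minimum. By linearity,
$$\xi:=U_1-r(X)U_2=\delta\,p_X(Z)+(1-\delta)\,q_X(Z).$$
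By (4), $\mathbf E[\xi\mid X]=0$ and $v^\star(x)\mathbf E[\xi^2\mid X=x]=J_x^*$. The central quantity of the paper is
$$\sigma_*^2(x)=J_x^*/r_2(x)^2.\tag{7}$$

To estimate $U_l$, split the sample into two halves and carry out the following steps on each. Here $n'$ is the size of the half, sums run over that half, and $\epsilon_z$ is the unit mass at $z$.

**Step 1.** Let $\hat C(y)=n'^{-1}\sum_i1_{\{T_i\le y\le Z_i\}}$, and let
$$\hat S(y)=\prod_{Z_i\le y}\big(1-1/(n'\hat C(Z_i))\big)^{\delta_i}$$
be the estimator of $\bar F$ of Tsai, Jewell and Wang (1987). With $s_n=(\log n)^2/n$ and $\hat I=\{\hat S\ge s_n\}$, put
$$\hat\lambda=\frac1{n'}\sum_{T_i\in\hat I}\frac{\epsilon_{T_i}}{\hat S(T_i)},\qquad \hat\nu=\frac1{n'}\sum_{Z_i\in\hat I}\frac{(1-\delta_i)\epsilon_{Z_i}}{\hat S(Z_i)},$$
and $\hat w(y)=\hat\lambda((-\infty,y])-\hat\nu((-\infty,y))$.

**Step 2.** Partition $\mathbb R^d$ into cubes of side $\ell_n=n^{-1/(2d)}$, and let $Q(x)$ be the cube containing $x$. Put
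$$\hat M_x=\frac1{n'\ell_n^d}\sum_{X_i\in Q(x)}\frac{\delta_i\,\epsilon_{Z_i}}{\hat w(Z_i)}.$$

**Step 3.** Let $\hat q_{l,x}$ minimize $J(\cdot\,;y^{-l},\hat M_x,\hat w,\hat\nu)$. This is a finite-dimensional ridge regression. For each observation $i$ of the *other* half, let $\hat U_{li}$ be (3) evaluated at that observation, with $\phi(y)=y^{-l}$ and with $(\hat q_{l,X_i},\hat w,\hat\nu)$ in place of $(q,w,\nu)$.

Let $\mathbf m(u)$ be the vector of monomials of degree at most $k$, starting with $1$. Complete the kernel $K$ of (A4) below to a vector $\mathbf K$ of compactly supported Hölder functions, with first entry $K$, such that $\int\mathbf K\mathbf m^\top du$ is the identity matrix. The other entries can be polynomials times a smooth bump. With $u_i=(X_i-x)/h$, put
$$\hat A=\frac1{nh^d}\sum_{i=1}^n\mathbf K(u_i)\mathbf m(u_i)^\top\hat U_{2i},\qquad \hat{\mathbf s}=\frac1{nh^d}\sum_{i=1}^n\mathbf K(u_i)\hat U_{1i}.$$
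Our estimator is
$$\hat r_h(x)=\text{the first entry of }\hat A^{-1}\hat{\mathbf s}.\tag{8}$$
For $\beta\le1$, this is the ratio $\sum K(u_i)\hat U_{1i}/\sum K(u_i)\hat U_{2i}$. We set the estimator to zero if $\hat A$ is singular or if $\hat w$ is not positive at some uncensored observation.

Finally, let $\hat\sigma^2(x)$ be (7) computed from $(\hat M_x,\hat w,\hat\nu)$ on the first half, with $r_l(x)$ replaced by $\int y^{-l}d\hat M_x$.

**Remark 1.** Unbiased transformations of censored responses are classical (Fan and Gijbels 1994). The weighting of entry times in Step 1 follows Wang (1991), and exchanging the two halves follows Schick (1986).

## 4. Main results

Let $\Omega_0$ be a compact subset of a bounded open set $\Omega\subset\mathbb R^d$. Write $\|f\|_{\Omega_0}=\sup_{\Omega_0}|f|$ and $\bar\sigma=\|\sigma_*\|_{\Omega_0}$.

### 4.1. Assumptions

**(A1)** $Y\in[a,b]$ with $0<a<b<\infty$, and $\mathbb P(T\le y\le W)\ge c_0>0$ for $y\in[a,b]$.

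**(A2)** On $\Omega$, the function $r_2$ is uniformly continuous, $c_0\le r_2\le1/c_0$, and $[r]_\beta\le\Lambda$.

**(A3)** $\omega(\rho):=\sup\{\|M_x-M_{x'}\|:x,x'\in\Omega,\ |x-x'|\le\rho\}\to0$ as $\rho\to0$.

**(A4)** $K$ is Hölder continuous and compactly supported, $\int K=1$, and its moments of orders $1,\dots,k$ vanish.

**(A5)** $h_n\to0$ and $nh_n^d/(\log n)^4\to\infty$.

**Comments on the assumptions.** Assumption (A1) is the positivity used in the proofs of Adjoudj et al. (2025), which divide by the truncation and censoring probabilities at the endpoints. Their smoothness, kernel and bandwidth conditions, taken on a neighbourhood of $\Omega_0$, give (A2), (A4) and (A5) with $\beta=2$. Assumption (A3) is additional. It is needed for the constants but not for the rate, and it imposes no speed of convergence on $\omega$. We do not assume that $C$ is bounded below, since by (1) it vanishes at the upper endpoint of $Y$. We impose no additive error structure on $Y$, and $v$ is unknown. The lower bounds refer to this model.

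Put $\kappa=\int K^2$. In our notation, the variance in Theorem 2 of Adjoudj et al. (2025) is $\kappa\sigma^2_{\rm IPW}(x)$. The linear term of the conditional PL estimator, integrated against $\phi_x$, leads to the variance $\kappa\sigma^2_{\rm PL}(x)$. Here, with $R$ computed from $M_x$,
$$\sigma^2_{\rm IPW}(x)=\frac1{r_2(x)^2}\int\frac{\phi_x^2}{w}\,dM_x,\qquad \sigma^2_{\rm PL}(x)=\frac1{r_2(x)^2}\int\frac{(\phi_x-R\phi_x)^2}{w}\,dM_x.$$

Call a measure *spread at $x$* if its restriction to $\{0<F(\cdot\mid x)<1\}$ is not carried by a single level set of $F(\cdot\mid x)$. This holds, for example, if the measure and $F(\cdot\mid x)$ have positive densities on a common interval.

**Proposition 1.** *Under (A1)–(A3), $\sigma_*$ is continuous and positive on $\Omega$, and*
$$\sigma_*^2(x)\le\sigma^2_{\rm IPW}(x),\qquad \sigma_*^2(x)\le\sigma^2_{\rm PL}(x).$$
*The first inequality is strict if $\nu$ is spread at $x$. The second is strict if $\lambda$ is spread at $x$.*

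Define
$$\gamma_n=\sqrt{\frac{\log n}{nh_n^d}},\qquad \mathcal H_n=[h_n/2,2h_n],\qquad r^{[h]}(x)=\int K(u)r(x+hu)\,du.$$

**Proposition 2.** *Assume (A1), (A2), (A4) and (A5), and write*
$$\hat r_h(x)-r^{[h]}(x)=\frac1{nh^dr_2(x)}\sum_{i=1}^nK(u_i)\xi_i+\mathcal R_h(x).\tag{9}$$
*Then $\sup_{h\in\mathcal H_n}\|\mathcal R_h\|_{\Omega_0}=O(\gamma_n+h_n^\beta)$ a.s. If (A3) also holds, $O$ may be replaced by $o$, and for each $x\in\Omega_0$,*
$$\mathcal R_{h_n}(x)=o_{\mathbf P}\big((nh_n^d)^{-1/2}+h_n^\beta\big).$$

Let $B(K)$ be the supremum of $|\int Kf-f(0)|$ over functions $f$ on $\mathbb R^d$ with $[f]_\beta\le1$. It is finite by (A4) and Taylor's formula.

**Theorem 1.** *Assume (A1), (A2), (A4) and (A5).*

*(i) Almost surely, $\sup_{h\in\mathcal H_n}\|\hat r_h-r\|_{\Omega_0}=O(\gamma_n+h_n^\beta)$.*

*(ii) Suppose also that (A3) holds and that $h_n=c\,n^{-t}(\log n)^{t'}$ with $c>0$ and $0<t<1/d$. Then almost surely, uniformly in $h\in\mathcal H_n$,*
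$$\|\hat r_h-r\|_{\Omega_0}\le\bar\sigma\sqrt{\frac{2\kappa\log(h^{-d})}{nh^d}}+\Lambda B(K)h^\beta+o(\gamma_n+h_n^\beta).$$

Fix $x\in\Omega_0$. For $f\in C_c^\infty(\mathbb R^d)$, Lemma 6 below gives a law $\mathbf P_{n,f}$ with the same distribution of $(T,W)$ and with regression function
$$r_{n,f}=r+(nh_n^d)^{-1/2}f((\cdot-x)/h_n).$$
An estimator $\tilde r_n$ is *regular* if $\sqrt{nh_n^d}\,(\tilde r_n-r_{n,f}^{[h_n]}(x))$ has a limit law under $\mathbf P_{n,f}$ that does not depend on $f$. The comparison is thus among estimators with the same smoothing bias.

**Theorem 2.** *Assume (A1)–(A5) and $nh_n^{2\beta+d}=O(1)$. For $x\in\Omega_0$, the estimator $\hat r_{h_n}(x)$ is regular and*
$$\sqrt{nh_n^d}\,\big(\hat r_{h_n}(x)-r^{[h_n]}(x)\big)\xrightarrow{\mathscr D}\mathscr N\big(0,\kappa\sigma_*^2(x)\big).$$
*The limit law of every regular estimator, even one that uses the law of $(T,W)$, is the convolution of this normal law with some probability measure.*

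**Corollary 1.** *Assume (A1)–(A5) and $nh_n^{2\beta+d}\to0$. Let $z$ be the standard normal quantile of order $1-\alpha_0/2$. For $x\in\Omega_0$, the interval*
$$\hat r_{h_n}(x)\pm z\,\hat\sigma(x)\sqrt{\kappa/(nh_n^d)}$$
*covers $r(x)$ with probability tending to $1-\alpha_0$.*

We now turn to the optimality of Theorem 1. Put
$$\mathcal E=\inf\Big\{\int_{\mathbb R^d}f^2:\ f(0)=1,\ [f]_\beta\le1\Big\},$$
$$\psi_n=\Lambda^{\frac d{2\beta+d}}\left(\frac{2d\,\bar\sigma^2}{(2\beta+d)\,\mathcal E}\,\frac{\log n}{n}\right)^{\frac\beta{2\beta+d}},\qquad h_n^*=(\psi_n/\Lambda)^{1/\beta}.\tag{10}$$
Let $\hat h$ be $h_n^*$ with $\bar\sigma$ replaced by $\|\hat\sigma\|_{\Omega_0}$.

For $0<\tau<1$, let $\mathcal N_\tau$ be the set of laws $\mathbf P'$ of the model with the following two properties. The distributions of $(X,Y)$ and of $(T,W)$ have densities in $[1-\tau,1+\tau]$ with respect to those of the given law. The regression function $r'$ satisfies $[r']_\beta\le\Lambda$ on $\Omega$.

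**Theorem 3.** *Assume (A1)–(A3), and let $0<\varepsilon<1$.*

*(i) There is a kernel $K$ satisfying (A4), depending only on $(\beta,d,\varepsilon)$, such that*
$$\limsup_n\psi_n^{-1}\|\hat r_{\hat h}-r\|_{\Omega_0}\le1+\varepsilon\quad\text{a.s.},$$
$$\lim_{\tau\to0}\limsup_n\sup_{\mathbf P'\in\mathcal N_\tau}\mathbf P'\big(\|\hat r_{\hat h}-r'\|_{\Omega_0}>(1+\varepsilon)\psi_n\big)=0.$$
*If $\beta\le1$, the kernel proportional to $(1-|u|^\beta)_+$ works for every $\varepsilon$.*

*(ii) Suppose that $[r]_\beta<\Lambda$ and that $\Omega_0$ is the closure of its interior. Then for every $\tau$,*
$$\lim_n\ \inf_{\tilde r_n}\ \sup_{\mathbf P'\in\mathcal N_\tau}\mathbf P'\big(\|\tilde r_n-r'\|_{\Omega_0}\ge(1-\varepsilon)\psi_n\big)=1,$$
*where the infimum is over all estimators. This remains true if the law of $(T,W)$ is held fixed and known.*

**Remark 2.** For $d=1$ and $\beta\le1$, one has $\mathcal E=4\beta^2/((\beta+1)(2\beta+1))$. Then (10) is Korostelev's constant with the noise level replaced by $\bar\sigma$. The bandwidth $\hat h$ uses $\beta$ and $\Lambda$; we do not address adaptation to these parameters.

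## 5. An explicit application

We show that the gain in Proposition 1 is unbounded, even when $T$ and $W$ are independent. For small $\varepsilon>0$, take four independent variables:

- $X$ is uniform on $\Omega=(0,1)^d$;
- $Y$ is uniform on $[2,2+\varepsilon]\cup[4,4+\varepsilon]$;
- $T$ is uniform on $[0,1/2]$ with probability $\varepsilon$, and on $[3,7/2]$ otherwise;
- $W$ is uniform on $[5,6]$ with probability $\varepsilon$, and on $[1,3/2]$ otherwise.

Assumptions (A1)–(A3) hold for each $\varepsilon$. As $\varepsilon\to0$, we have $\mu\sim3\varepsilon/2$, $r\to12/5$ and $\nu([1,3/2])\to2/3$. On the first component of the support of $Y$, $w\sim2\varepsilon/3$ and $\phi_x=-1/10+O(\varepsilon)$. On the second, $w\to2/3$ and $\phi_x=1/10+O(\varepsilon)$. Hence
$$r_2^2\sigma^2_{\rm IPW}\sim\frac3{400\varepsilon},\qquad r_2^2\sigma^2_{\rm PL}\sim\frac3{2\varepsilon}\int_0^{1/2}\frac{du}{100(1-u)^2}=\frac3{200\varepsilon}.$$

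Now take $q=\phi_x(2)/\nu([1,3/2])$ on $[1,3/2]$ and $q=0$ elsewhere. Then $Vq=\phi_x(2)$ on the support of $Y$. The first component contributes $O(\varepsilon)$ to (5), the second contributes $3/100+o(1)$, and the penalty is $3/200+o(1)$. Thus $J_x^*\le9/200+o(1)$, and
$$\frac{\sigma^2_{\rm IPW}}{\sigma_*^2}\ge\frac{1+o(1)}{6\varepsilon},\qquad \frac{\sigma^2_{\rm PL}}{\sigma_*^2}\ge\frac{1+o(1)}{3\varepsilon}.$$
Early failures are rarely seen in this design. The early censored observations estimate the total mass of $M_x$, and (3) uses them to recover the missing part.

## 6. Auxiliary results and proofs

The symbol $\lesssim$ hides constants depending only on $a,b,c_0,d,\beta,\Lambda,\Omega_0,\Omega$ and the kernels. Fix a compact neighbourhood $\Omega_1\subset\Omega$ of $\Omega_0$. All statements are for large $n$.

By (A1), $\mu\ge c_0$, $w\ge c_0$ on $[a,b]$, and $\lambda$ and $\nu$ have mass at most $1/c_0$. By (A2), $v\lesssim1$ on $\Omega$. Since $a\le r\le b$, the derivatives of $r$ up to order $k$ are bounded on $\Omega_1$. We often use the bound $|\int f\,d\pi|\lesssim\|f\|_{BV}\|\pi\|$.

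We use Bernstein's inequality in maximal form. For independent centred variables bounded by $c$, with total variance at most $s^2$, the largest absolute partial sum exceeds $t$ with probability at most $2\exp\{-t^2/(2s^2+2ct/3)\}$.

We also use the Dvoretzky–Kiefer–Wolfowitz inequality $P(\sup|F_N-F|>t)\le2e^{-2Nt^2}$ (Massart 1990). Let $\mathbf P_{n'}$ be the empirical law of a half-sample, $E$ an event, and $S$ a real function of an observation. Condition on the number of observations in $E$, and apply Bernstein's inequality to that number. For $t\ge1$, this gives, with probability $1-O(e^{-t})$,
$$\sup_{I\text{ interval}}\big|(\mathbf P_{n'}-\mathbf P)(\{S\in I\}\cap E)\big|\lesssim\sqrt{\mathbf P(E)t/n}+t/n.\tag{11}$$
The expectation of the left side is therefore $\lesssim\sqrt{\mathbf P(E)/n}+1/n$.

### 6.1. The variance functional

**Lemma 1.** *Let $M$ be a finite measure on $[a,b]$ and $\nu$ a finite measure on $\mathbb R$. Let $w$ and $\phi$ have bounded variation on $[a,b]$, with $\inf w>0$. Then (5) has a unique minimizer $q$ in $L^2(\bar M\nu)$. It is linear in $\phi$ and has a version satisfying (6). The norms $\|p\|_{BV}$ and $\|q\|_{BV}$ are bounded in terms of $\inf w$, $\|w\|_{BV}$, $\nu(\mathbb R)$ and $\|\phi\|_{BV}$ only. Moreover,*
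$$J(q')-J(q)=\int\frac{(Vq'-Vq)^2}{w}\,dM+\int(q'-q)^2\bar M\,d\nu,\tag{12}$$
$$J(q)=\int p^2w\,dM+\int q^2\bar M\,d\nu=\int\phi p\,dM.\tag{13}$$

*Proof.* By Cauchy–Schwarz and Fubini, $\int(Vq)^2dM\le\nu(\mathbb R)\int q^2\bar M\,d\nu$. Thus $J$ is a continuous, strongly convex quadratic function on $L^2(\bar M\nu)$. This gives existence, uniqueness, linearity and (12).

The normal equation is $q(z)\bar M(z)=\int_{(z,\infty)}p\,dM$ for $\nu$-almost every $z$, which is (6). Substituting $\phi=wp+Vq$ in $\int\phi p\,dM$ and using this equation gives (13).

For the bounds, work on the half-line $\{y:M([y,\infty))>0\}$, which carries $M$ and on which $Vq$ is finite. Clip $Vq$ to the interval $[-\|\phi\|_\infty,\|\phi\|_\infty]$. The clipped function is left continuous and vanishes at $-\infty$. Its increment over $[y,y')$ is at most $\int_{[y,y')}|q|\,d\nu$ in absolute value. By the Radon–Nikodym theorem, it equals $V\tilde q$ for some $|\tilde q|\le|q|$.

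Neither term of (5) increases when $q$ is replaced by $\tilde q$. By uniqueness, $|Vq|\le\|\phi\|_\infty$ $M$-almost everywhere. Hence $|p|\le2\|\phi\|_\infty/\inf w$ $M$-almost everywhere, and $q=Rp$ obeys the same bound everywhere.

It follows that $Vq$, and then $p$, have bounded variation with the stated dependence. Write $p$ as a difference of two bounded increasing functions. The operator $R$ maps each of them to a bounded function that is increasing on $\{\bar M>0\}$. This bounds $\|q\|_{BV}$. ∎

The minimizer is the limit of gradient descent from $q=0$ with a small fixed step. It is therefore measurable in $x$ when $M$ and $\phi$ are.

We also need a stability bound. Let $(M,w,\nu)$ and $(M',w',\nu')$ satisfy the hypotheses of Lemma 1 with common constants. Suppose that $\eta(y)$ bounds $|w'(y)-w(y)|$, and bounds $|(\nu'-\nu)(I)|$ for all intervals $I\subset(-\infty,y)$. By Fubini,
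$$J(q)=\int\big\{(\phi-Vq)^2/w+V(q^2)\big\}\,dM.$$
If $\|q\|_{BV}\lesssim1$, the integrand has bounded $BV$ norm for either triple. Therefore
$$|V'q-Vq|\lesssim\eta,\qquad |J'(q)-J(q)|\lesssim\|M'-M\|+\int\eta\,dM.\tag{14}$$
By Lemma 1, the second bound also holds for the difference of the two minima. Replacing $\phi$ by $\phi'$, with both of bounded $BV$ norm, changes the minimum by $\lesssim M(\mathbb R)\|\phi'-\phi\|_\infty$.

*Proof of Proposition 1.* Continuity follows from (14) and (A3). Each $M_x$, $x\in\Omega$, is atomless: by (A3) an atom would persist on a neighbourhood of $x$ and give an atom of $F$. If $J_x^*=0$, then $\phi_x=0$ $M_x$-almost everywhere. This is impossible because $\phi_x$ has a single zero. We now drop the index $x$.

The first inequality is $J(q)\le J(0)$. In case of equality, zero is the minimizer, so
$$\int_{(z,\infty)}(\phi/w)\,dM=0\qquad\text{for }\nu\text{-almost every }z.$$
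The function $\phi$ is negative below $r$ and positive above it. As a function of the level $F(z\mid x)\in[0,1)$, the integral is thus strictly increasing while $z<r$, and positive afterwards. It vanishes at one level at most, so $\nu$ is not spread.

For the second inequality, note that $d(Rf)=-(f-Rf)\,dM/\bar M$ on $\{\bar M>0\}$. Differentiating $\bar M\,Rf\,Rg$ gives, for bounded $f$ and $g$, the identity of Efron and Johnstone (1990):
$$\int_{(z,\infty)}fg\,dM=\int_{(z,\infty)}(f-Rf)(g-Rg)\,dM+\bar M(z)Rf(z)Rg(z).$$
First take $f=g=p$ and integrate against $(\lambda-\nu)(dz)$. Then take $f=\phi$, $g=p$ and $z<a$, so that $R\phi(z)=0$. With (13), we obtain
$$J^*=\int(p-q)^2w\,dM+\int q^2\bar M\,d\lambda=\int(\phi-R\phi)(p-q)\,dM.$$
Expanding the square now shows that
$$r_2^2(\sigma^2_{\rm PL}-\sigma_*^2)=\int\frac{\{\phi-R\phi-w(p-q)\}^2}{w}\,dM+\int q^2\bar M\,d\lambda\ \ge0.$$

Suppose that equality holds. The function $q$ is constant on $(-\infty,a]$, and $\lambda$ charges this set, so $q(a)=0$. Also $p-q=(\phi-R\phi)/w$ $M$-almost everywhere. Hence, on $\{\bar M>0\}$,
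$$q(t)=\int_a^t\frac{G_0}{w\bar M^2}\,dM,\qquad G_0(y):=-\bar M(y)(\phi-R\phi)(y)=\int_y^\infty\phi'(s)\bar M(s)\,ds.$$
The derivative $\phi'$ is positive below $2r$ and negative above it. So on $\{\bar M>0\}$, the function $G_0$ is strictly decreasing below $2r$ and negative from $2r$ on.

As a function of the level $F(t\mid x)$, $q$ therefore starts at zero, increases strictly, and then decreases strictly; either phase may be empty. It vanishes at one level in $(0,1)$ at most. Since $q=0$ almost everywhere for $\bar M\lambda$, the measure $\lambda$ is not spread. ∎

### 6.2. The estimated weights

Fix one half of the sample, and put
$$\eta(y)=\sup_{I\subset(-\infty,y]}\big\{|(\hat\lambda-\lambda)(I)|+|(\hat\nu-\nu)(I)|\big\},$$
where $I$ runs over intervals. Then $|\hat w-w|\le2\eta$.

**Lemma 2.** *Under (A1), there is an event $\mathcal G$ of probability $1-O(n^{-2})$ on which $\hat w\ge c_0/2$ on $[a,b]$, $\hat\lambda(\mathbb R)+\hat\nu(\mathbb R)\lesssim1$, and*
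$$\eta(y)\lesssim\sqrt{\frac{\log n}{n\bar F(y)}}+1_{\{\bar F(y)<2s_n\}}\quad\text{for all }y.$$
*Moreover,*
$$\mathbf E[\eta(y)1_{\mathcal G}]\lesssim(n\bar F(y))^{-1/2}+1_{\{\bar F(y)<2s_n\}}.$$

*Proof.* Let $I_0=\emptyset$. For $j\ge1$, let $I_j=\{\bar F\ge2^{-j}\}$ and $D_j=I_j\setminus I_{j-1}$. Put $j_n=\lceil\log_2(4/s_n)\rceil$. Let $e_j$ be the supremum of $|\mathbf P_{n'}-\mathbf P|$ over the events
$$\{T\le y\le Z\},\quad\{T\in I\},\quad\{Z\in I,\delta=0\},\quad\{Z\in I,\delta=1\},$$
with $y\in D_j$ and $I\subset D_j$ an interval.

All these events lie in $\{Z\notin I_{j-1}\}$, which has probability $\lesssim2^{-j}$. Also $1_{\{T\le y\le Z\}}=1_{\{T\le y\}}-1_{\{Z<y\}}$, so (11) applies. Put $\bar e_j=\sum_{i\le j}2^i(e_i+1/n)$. For all $j\le j_n$,
$$\mathbf E\bar e_j\lesssim\sqrt{2^j/n},\qquad \bar e_j\lesssim\sqrt{2^j\log n/n},\tag{15}$$
where the second bound holds on an event $\mathcal G$ of probability $1-O(n^{-2})$. We work on $\mathcal G$, where $\bar e_{j_n}\lesssim(\log n)^{-1/2}$.

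Let $H^1$ and $\hat H^1$ be the true and empirical subdistributions of the uncensored $Z$. For $i\le j_n$, we have on $D_i\cap[a,b]$
$$\min(C,\hat C)\gtrsim2^{-i},\qquad \|1/C\|_{BV}\lesssim2^i,\qquad |1/\hat C-1/C|\lesssim4^ie_i.$$
In addition, $\hat H^1(D_i)\lesssim2^{-i}$.

By (1), $-\log\bar F(y)=\int_a^ydH^1/C$. For $y\in I_j$, expanding the logarithm shows that $-\log\hat S(y)$ differs from $\int_a^yd\hat H^1/\hat C$ by $\lesssim\sum_{i\le j}2^i/n$. The part of $D_i$ below $y$ contributes $\lesssim2^ie_i$ to each of
$$\int(1/\hat C-1/C)\,d\hat H^1\qquad\text{and}\qquad\int C^{-1}d(\hat H^1-H^1).$$
Consequently,
$$|\hat S/\bar F-1|\lesssim\bar e_j\quad\text{on }I_j,\qquad j\le j_n.\tag{16}$$
In particular, $\{\bar F\ge2s_n\}\subset\hat I\subset I_{j_n}$.

Let $I\subset I_j\cap\hat I$ be an interval. Since $1/\bar F$ is monotone and at most $2^i$ on $D_i$, (1) gives
$$\Big|\frac1{n'}\sum_{T_i\in I}\frac1{\bar F(T_i)}-\lambda(I)\Big|\lesssim\bar e_j.$$
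The sum is thus bounded. By (16), replacing $\bar F$ by $\hat S$ changes it by $\lesssim\bar e_j$. Hence $|(\hat\lambda-\lambda)(I)|\lesssim\bar e_j$, and the same argument applies to $\hat\nu$.

The total masses are therefore bounded, so $\eta\lesssim1$. Also $\eta(y)\lesssim\bar e_j$ for $y\in D_j$ with $\bar F(y)\ge2s_n$. With (15), this gives both bounds on $\eta$.

Finally, $\hat I=(-\infty,\hat y)$ for some $\hat y>a$. On $\hat I$, we have $\hat w=w+o(1)$ uniformly. On $[\hat y,\infty)$, $\hat w$ equals its left limit at $\hat y$. So $\hat w\ge c_0/2$ on $[a,b]$. ∎

Put $\vartheta(s)=\sup_{x\in\Omega_1}M_x(\{\bar F<s\})$, which is bounded. Since $\int M_u(\{\bar F<s\})\,du\le s$, averaging over a ball of small radius $\rho$ gives
$$\vartheta(s)\lesssim\omega(\rho)+s\rho^{-d}.\tag{17}$$
Thus $\vartheta(s)\to0$ as $s\to0$ under (A3).

**Lemma 3.** *Assume (A1)–(A3), and write $J_{l,x}=J(\cdot\,;y^{-l},M_x,w,\nu)$. There are numbers $\zeta_n\to0$ such that, with probability $1-O(n^{-2})$, for all $x\in\Omega_1$ and $l=1,2$,*
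$$\int\eta\,dM_x+\|\hat M_x-M_x\|+\{J_{l,x}(\hat q_{l,x})-J_{l,x}(q_{l,x})\}+|\hat\sigma(x)-\sigma_*(x)|\le\zeta_n.$$

*Proof.* On $\mathcal G$, split the first integral at $\bar F=n^{-1/2}$. It is $\lesssim\vartheta(n^{-1/2})+n^{-1/4}\sqrt{\log n}$.

Apply (11) with $E=\{X\in Q,\delta=1\}$ to each of the $O(\sqrt n)$ cubes $Q$ meeting $\Omega_1$. By (2), with probability $1-O(n^{-2})$,
$$\|\hat w\hat M_x-wM_x\|\lesssim n^{-1/4}\sqrt{\log n}+\omega(\sqrt d\,\ell_n).$$
Since $\|1/\hat w\|_{BV}\lesssim1$, the identity
$$\hat M_x-M_x=\hat w^{-1}(\hat w\hat M_x-wM_x)+(w/\hat w-1)M_x$$
bounds the second term.

By Lemma 1, the true and estimated minimizers lie in a fixed $BV$ ball. By (14), the two criteria differ by $o(1)$ uniformly on that ball. This bounds the third term. Together with the consistency of $\int y^{-l}d\hat M_x$, it also bounds the fourth. ∎

### 6.3. Proofs for consistency results

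**Lemma 4.** *Let $O_1,\dots,O_m$ be iid, with $m\le n$. Let $(f_t)$ be indexed by a bounded subset of a fixed Euclidean space. Suppose that, for a constant $A\ge1$,*
$$|f_t|\le A,\qquad Ef_t^2\le s^2,\qquad \|f_t-f_{t'}\|_\infty\le n^A|t-t'|^{1/A}.$$
*Then, with probability at least $1-n^{-2}$,*
$$\sup_t\Big|\sum_i\big(f_t(O_i)-Ef_t\big)\Big|=O\big(s\sqrt{n\log n}+\log n\big).$$

*Proof.* A net of mesh $n^{-A(A+1)}$ has polynomial size and approximates every $f_t$ within $1/n$. Apply Bernstein's inequality on the net. ∎

**Lemma 5.** *Let $f$ be defined on an open set containing the closed ball of radius $\rho$ about $0$. Suppose that $[f]_\beta\le1$ and $D^jf(0)=0$ for $j\le k$. For $0<\varepsilon<1$, there is a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $|u|\le\rho e^{-1/\varepsilon}$ and to $1$ for $|u|\ge\rho$, such that*
$$[\chi f]_\beta\le1+c\varepsilon,\qquad[(1-\chi)f]_\beta\le1+c\varepsilon.$$
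*Here $(1-\chi)f$ is extended by zero to $\mathbb R^d$, and $c$ depends only on $\beta$ and $d$.*

*Proof.* Let $\chi(u)=\chi_0(\varepsilon\log(|u|/\rho))$, where $\chi_0$ rises smoothly from $0$ at $-1$ to $1$ at $0$. Put $\alpha=\beta-k$. In the ball, $\|D^jf(u)\|\lesssim|u|^{\beta-j}$ for $j\le k$. Also $\|D^j\chi(u)\|\lesssim\varepsilon|u|^{-j}$ for $1\le j\le k+1$.

By Leibniz's rule, $D^k(\chi f)=\chi D^kf+g$, where $\|g(u)\|\lesssim\varepsilon|u|^\alpha$ and $\|Dg(u)\|\lesssim\varepsilon|u|^{\alpha-1}$. These bounds give $[g]_\alpha\lesssim\varepsilon$. For $|u'|\le|u|$, write
$$\chi(u)D^kf(u)-\chi(u')D^kf(u')=\chi(u)\{D^kf(u)-D^kf(u')\}+\{\chi(u)-\chi(u')\}D^kf(u').$$
The first term has norm at most $|u-u'|^\alpha$. The second vanishes if $|u'|\ge\rho$ or $u'=0$. Otherwise its norm is
$$\lesssim\varepsilon|u'|^\alpha\log(1+|u-u'|/|u'|)\lesssim\varepsilon|u-u'|^\alpha.$$
The proof for $1-\chi$ is the same, the first term being absent when $|u|\ge\rho$. ∎

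*Proof of Proposition 2.* Let $\mathcal K$ be an entry of $\mathbf K$ or of $\mathbf K\mathbf m^\top$. We first bound
$$D(x,h)=\frac1{nh^d}\sum_i\mathcal K(u_i)(\hat U_{li}-U_{li}).$$
Consider the sum over one half, conditionally on the other half. We work on the event of Lemma 2 for the latter, and also on the event of Lemma 3 if (A3) is assumed. The summands are then iid and bounded.

Let $\tilde U_l$ be (3) with $q=\hat q_{l,X}$ but with the true $w$ and $\nu$. By (4), (12) and (14),
$$\mathbf E[\tilde U_l-U_l\mid X]=0,\qquad |\hat U_l-\tilde U_l|\lesssim\delta\,\eta(Z),$$
$$v^\star(x)\mathbf E[(\tilde U_l-U_l)^2\mid X=x]=J_{l,x}(\hat q_{l,x})-J_{l,x}(q_{l,x}).$$
Thus $\mathcal K(u_i)(\hat U_{li}-U_{li})$ has second moment $\lesssim h^d$, and $\lesssim\zeta_nh^d$ under (A3). By Lemma 4, the centred part of $D$ is uniformly $O(\gamma_n)$, and $o(\gamma_n)$ under (A3), outside an event of probability $O(n^{-2})$. At a fixed $x$, under (A3), it is $o_{\mathbf P}((nh^d)^{-1/2})$ by Chebyshev's inequality.

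The conditional mean is $\lesssim\int\eta\,dM^{x,h}$ in absolute value. Here $M^{x,h}=h^{-d}\int_{|u-x|\le ch}M_u\,du$, and $c$ is the radius of a ball supporting $\mathbf K$. We have
$$M^{x,h}(\{\bar F<s\})\lesssim\min\{s/h^d,\vartheta(s)\}.$$
Substituting $s=th^d$ gives
$$\int\bar F^{-1/2}dM^{x,h}=\frac12\int_0^\infty\frac{M^{x,h}(\{\bar F<s\})}{s^{3/2}}\,ds\lesssim h^{-d/2}\int_0^\infty\frac{\min\{t,\vartheta(th^d)\}}{t^{3/2}}\,dt.\tag{18}$$
The last integral is bounded. Under (A3), it tends to zero by (17) and dominated convergence. Moreover, by (A5),
$$M^{x,h}(\{\bar F<2s_n\})\lesssim s_n/h^d=o((nh^d)^{-1/2}).$$

By the first bound of Lemma 2, the conditional mean is uniformly $O(\gamma_n)$, and $o(\gamma_n)$ under (A3). By the second bound, it is $o_{\mathbf P}((nh^d)^{-1/2})$ at a fixed $x$ under (A3). The Borel–Cantelli lemma now shows that $D$ satisfies all the bounds claimed for $\mathcal R$.

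It follows from (4), Lemma 4 and the continuity of $r_2$ that $\hat A=r_2(x)\mathrm{Id}+o(1)$, uniformly and almost surely.

Let $\Pi_x$ be the Taylor polynomial of degree $k$ of $r$ at $x$, and write $\Pi_x(x+hu)=\mathbf m(u)^\top\mathbf t$. The vector $\mathbf t$ is bounded and has first entry $r(x)$. So $\hat r_h(x)-r(x)$ is the first entry of $\hat A^{-1}(\hat{\mathbf s}-\hat A\mathbf t)$. Up to a bounded linear combination of terms $D$,
$$\hat{\mathbf s}-\hat A\mathbf t=\frac1{nh^d}\sum_i\mathbf K(u_i)\xi_i+\frac1{nh^d}\sum_i\mathbf K(u_i)(r-\Pi_x)(X_i)U_{2i}.\tag{19}$$
The first sum is centred. It is uniformly $O(\gamma_n)$ by Lemma 4, and it is $O_{\mathbf P}((nh^d)^{-1/2})$ at a fixed $x$.

On the kernel window, $|r-\Pi_x|\lesssim h^\beta$. Apply Lemma 4 to the second sum divided by $h^\beta$. With (4) and the continuity of $r_2$, this shows that the second sum equals
$$r_2(x)\int\mathbf K(u)(r-\Pi_x)(x+hu)\,du+o(h^\beta),$$
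uniformly. The integral is $O(h^\beta)$, and by (A4) its first entry is $r^{[h]}(x)-r(x)$. Multiplying (19) by $\hat A^{-1}$ proves the proposition. ∎

*Proof of Theorem 1.* Part (i) follows from Proposition 2, Lemma 4 and the bound $|r^{[h]}-r|\lesssim h^\beta$.

For the bias in (ii), apply Lemma 5 to
$$f(u)=(r-\Pi_x)(x+hu)/(\Lambda h^\beta)$$
on a ball of radius of order $1/h$. For small $h$, $(1-\chi)f=f$ on the support of $K$. Since $\varepsilon$ is arbitrary,
$$\|r^{[h]}-r\|_{\Omega_0}\le(1+o(1))\Lambda B(K)h^\beta.$$

It remains to bound $S_n(x,h)=\sum_{i\le n}K((X_i-x)/h)\xi_i$. We use the standard blocking and discretization argument (see Einmahl and Mason 2000). Let $n_j=\lfloor e^{\sqrt j}\rfloor$, $N=n_j$ and $n_{j-1}<n\le N$. Then $n/N\to1$ and $\mathcal H_n\subset[h_N/3,3h_N]$.

Take a net in $\Omega_0\times[h_N/3,3h_N]$ of mesh $h_N/\log N$, with $\lesssim h_N^{-d}(\log N)^{d+1}$ points. By continuity of $J_x^*$,
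$$\operatorname{var}S_N(x,h)\le(1+o(1))Nh^d\kappa\bar\sigma^2r_2(x)^2.$$
For $\varepsilon>0$, Bernstein's inequality gives, at each net point,
$$\mathbf P\Big(\max_{n\le N}|S_n(x,h)|>(1+\varepsilon)r_2(x)\bar\sigma\sqrt{2\kappa Nh^d\log(h^{-d})}\Big)\le2h^{d(1+\varepsilon)}.$$
The sum over the net is $O(N^{-c})$ for some $c>0$, and this is summable along $(n_j)$.

Now consider two pairs $(x,h)$ and $(x',h')$ at distance $\lesssim h_n/\log n$. Since $K$ is Hölder, the difference of the corresponding summands has second moment $o(h_n^d)$, uniformly. By Lemma 4, all the differences $S_n(x,h)-S_n(x',h')$ are $o(\sqrt{nh_n^d\log n})$, outside an event of probability $n^{-2}$. Also $r_2(x')/r_2(x)\to1$ and $h'/h\to1$. The Borel–Cantelli lemma and Proposition 2 complete the proof. ∎

### 6.4. Proofs for asymptotic normality and efficiency

**Lemma 6.** *Assume (A1) and the bounds on $r_2$ in (A2). Let $\Delta$ be measurable and supported in a subset of $\Omega$ on which $J_x^*$ is bounded below, and let $\|\Delta\|_\infty$ be small enough. Put*
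$$g(x)=\frac{\Delta(x)r_2(x)}{J_x^*-\Delta(x)\int y^{-2}p_x\,dM_x}$$
*on that set, and $g=0$ elsewhere. Give $(X,Y)$ the density proportional to $1+g(x)p_x(y)$ with respect to its original law, and keep the law of $(T,W)$. Then:*

*(a) the new regression function is $r+\Delta$;*

*(b) an observation has density $1+g(X)\xi$ with respect to $\mathbf P$, and the law of the observed $X$ is unchanged;*

*(c) $g(x)^2J_x^*=(1+O(\|\Delta\|_\infty))\,\Delta(x)^2/\sigma_*^2(x)$.*

*Proof.* The function $p_x$ is bounded, so $1+gp_x$ is uniformly close to one. By (13),
$$\int(\phi_x-\Delta y^{-2})(1+gp_x)\,dM_x=gJ_x^*-\Delta r_2-\Delta g\int y^{-2}p_x\,dM_x=0.$$
This proves (a).

Up to a common constant, the likelihood of an uncensored observation is multiplied by $1+g(X)p_X(Z)$. That of a censored observation is multiplied by $1+g(X)Rp_X(Z)=1+g(X)q_X(Z)$. Neither factor involves $T$, and both equal $1+g(X)\xi$. Since $\mathbf E[\xi\mid X]=0$, the constant is one and (b) follows. Part (c) is immediate from (7). ∎

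*Proof of Theorem 2.* For a bounded, compactly supported $f$, put
$$G_n(f)=(nh_n^d)^{-1/2}\sum_if(u_i)\xi_i.$$
The summands are centred and uniformly $o(1)$. By Lindeberg's theorem and the continuity of $J^*$, the variables $G_n(f)$ are jointly asymptotically normal with covariance $J_x^*\int ff'$. By Proposition 2, the normalized estimation error is $G_n(K)/r_2(x)+o_{\mathbf P}(1)$. This gives the normal limit.

By Lemma 6, the log-likelihood ratio of $\mathbf P_{n,f}$ to $\mathbf P$ for the whole sample is
$$\sum_i\log(1+g(X_i)\xi_i)=\frac{r_2(x)}{J_x^*}G_n(f)-\frac{\int f^2}{2\sigma_*^2(x)}+o_{\mathbf P}(1).$$
Indeed, the linear term differs from the displayed one by a centred variable with vanishing variance. Also $\sum_i g(X_i)^2\xi_i^2\to\int f^2/\sigma_*^2(x)$ in probability, and $\max_i|g(X_i)\xi_i|\to0$.

The asymptotic covariance of the log-likelihood ratio with the normalized error is $\int Kf$. Moreover,
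$$\sqrt{nh_n^d}\,\big(r_{n,f}^{[h_n]}(x)-r^{[h_n]}(x)\big)=\int Kf.$$
Regularity follows from Le Cam's third lemma.

We now use the convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2). It concerns asymptotically normal experiments indexed by a linear subspace of a Hilbert space, and a real parameter whose normalized increments converge to a continuous linear functional. It states that the limit law of any regular estimator has a centred normal factor whose variance is the squared norm of that functional.

Here the subspace is $C_c^\infty$, with squared norm $\int f^2/\sigma_*^2(x)$. The functional $f\mapsto\int Kf$ has squared norm $\kappa\sigma_*^2(x)$. All the laws $\mathbf P_{n,f}$ share the same distribution of $(T,W)$, so knowledge of that distribution does not affect the conclusion. ∎

*Proof of Corollary 1.* Combine Theorem 2, the bound $|r^{[h]}-r|\lesssim h^\beta$, and the consistency of $\hat\sigma$ from Lemma 3. ∎

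### 6.5. Proofs for the minimax constant

The next lemma is a compactly supported form of the duality in Donoho (1994).

**Lemma 7.** *We have $0<\mathcal E<\infty$. For every $\varepsilon>0$, there exist:*

*(a) a kernel $K$ satisfying (A4) with $B(K)+\sqrt{\mathcal E\kappa}\le1+\varepsilon$;*

*(b) a compactly supported $f$ with $[f]_\beta\le1$, $\int f^2\le\mathcal E$ and $f(0)\ge1-\varepsilon$.*

*For $\beta\le1$, the kernel proportional to $(1-|u|^\beta)_+$ satisfies (a) with $\varepsilon=0$.*

*Proof.* Call $f$ admissible if $f(0)=1$ and $[f]_\beta\le1$. A wide smooth bump is admissible, so $\mathcal E<\infty$.

On a unit ball, a function with $[f]_\beta\le1$ is within a constant of its Taylor polynomial. Its derivatives up to order $k$ at the centre are therefore bounded in terms of its $L^2$ norm on that ball.

For $N\ge2$, put $\pi_N(u)=(1-|u|/N)_+$. By the Arzelà–Ascoli theorem, the minimum $\mathcal E_N>0$ of $\int\pi_Nf^2$ over admissible $f$ is attained at some $f_N$. A subsequence of $(f_N)$ converges locally in $C^k$ to an admissible $f_\infty$. Fatou's lemma gives $\mathcal E_N\uparrow\mathcal E=\int f_\infty^2>0$.

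The derivatives of $f_\infty$ up to order $k$ are bounded on $\mathbb R^d$. Multiplying $f_\infty$ by a smooth cut-off at a large scale thus gives a seminorm of at most $1+o(1)$. Dividing by this factor proves (b).

By convexity, $\int\pi_Nf_Nf\ge\mathcal E_N$ for every admissible $f$. Taking $f=1$ gives $c_N:=\int\pi_Nf_N\ge\mathcal E_N$. Put $K=\pi_Nf_N/c_N$.

Any polynomial of degree at most $k$ vanishing at $0$ can be added to an admissible function. Hence $K$ has the required vanishing moments. For $[g]_\beta\le1$, taking $f=1\pm(g-g(0))$ gives $B(K)\le1-\mathcal E_N/c_N$. Also $\kappa\le\mathcal E_N/c_N^2$. Therefore
$$B(K)+\sqrt{\mathcal E\kappa}\le1+\frac{\mathcal E_N}{c_N}\big(\sqrt{\mathcal E/\mathcal E_N}-1\big)\le\sqrt{\mathcal E/\mathcal E_N}\longrightarrow1.$$

For $\beta\le1$, every admissible function is at least $1-|u|^\beta$. So $f_\infty=(1-|u|^\beta)_+$, and the same computation applies with the weight $1$ in place of $\pi_N$. ∎

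*Proof of Theorem 3(i).* Take $K$ from Lemma 7 with $\varepsilon/2$. By (10),
$$\psi_n=\Lambda(h_n^*)^\beta,\qquad n\psi_n^2(h_n^*)^d\,\mathcal E=\frac{2d\,\bar\sigma^2}{2\beta+d}\log n.\tag{20}$$
By Lemma 3, $\hat h/h_n^*\to1$ almost surely. Theorem 1(ii) with $h_n=h_n^*$ then gives
$$\|\hat r_{\hat h}-r\|_{\Omega_0}\le\big(\sqrt{\mathcal E\kappa}+B(K)+o(1)\big)\psi_n\quad\text{a.s.}$$

For the uniform statement, it suffices to treat an arbitrary sequence $\mathbf P_n'\in\mathcal N_{\tau_n}$ with $\tau_n\to0$. These laws satisfy (A1) and the bounds of (A2) with $c_0/2$ in place of $c_0$. Their moduli of continuity for $M_x$ and $r_2$ are $\lesssim\omega(\rho)+\tau_n$. By (14), their functions $\sigma_*$ converge uniformly on $\Omega_1$ to that of the given law.

The proofs of Lemma 3, Proposition 2 and Theorem 1 use continuity only at radii tending to zero; in (17), take $\rho=s^{1/(2d)}$. Their constants and exceptional probabilities depend only on the fixed bounds. Hence the last inequality holds, with $r'$ in place of $r$, with $\mathbf P_n'$-probability tending to one. ∎

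*Proof of Theorem 3(ii).* Fix $\varepsilon'>0$ with $(1-\varepsilon')^3>1-\varepsilon$. We use only the perturbations of Lemma 6, so the law of $(T,W)$ stays fixed.

*Step 1: flattening.* Choose an interior point $x_0$ of $\Omega_0$ with $\sigma_*(x_0)>(1-\varepsilon')\bar\sigma$. Since $[r]_\beta<\Lambda$, Lemma 5 gives, for every small $\rho$, a function
$$r^{(1)}=\Pi_{x_0}+\chi(\cdot-x_0)\,(r-\Pi_{x_0})$$
with $[r^{(1)}]_\beta<\Lambda$. It equals $\Pi_{x_0}$ on a ball $\mathcal B\subset\Omega_0$ about $x_0$, equals $r$ outside the ball of radius $\rho$, and differs from $r$ by $\lesssim\rho^\beta$.

Apply Lemma 6 with $\Delta=r^{(1)}-r$. For small $\rho$, the resulting law $\mathbf P_1$ lies in $\mathcal N_{\tau/3}$. By (14), its function $\sigma_*$ is at least $(1-\varepsilon')\bar\sigma$ on $\mathcal B$. From now on, $\xi$ and Lemma 6 refer to $\mathbf P_1$.

*Step 2: the alternatives.* Write $h=h_n^*$, and take $f$ from Lemma 7(b) with $\varepsilon'$. In the ball concentric with $\mathcal B$ of half its radius, choose points $x_1,\dots,x_N$ at mutual distances at least $h\log n$, with
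$$N\asymp(h\log n)^{-d}=n^{d/(2\beta+d)-o(1)}.$$
For $\theta\in\{-1,1\}^N$, put
$$r_\theta=r^{(1)}+\sum_j\theta_j\Delta_j,\qquad \Delta_j=(1-\varepsilon')^2\psi_nf((\cdot-x_j)/h).$$

We check that $[r_\theta]_\beta\le\Lambda$. Consider first two points at distance at most $(h\log n)/2$. If neither lies in the support of a bump, their Hölder quotient is that of $r^{(1)}$. Otherwise only one bump is involved and both points lie in $\mathcal B$, where $D^kr^{(1)}$ is constant. The quotient is then at most $[\Delta_j]_\beta<\Lambda$. For points further apart, the bumps add only $O((\log n)^{-(\beta-k)})$ to the quotient of $r^{(1)}$.

Lemma 6 thus gives laws $\mathbf P_\theta\in\mathcal N_\tau$ with regression functions $r_\theta$.

*Step 3: the testing bound.* The design $\mathbf X=(X_1,\dots,X_n)$ has the same law under all the $\mathbf P_\theta$. Let $g_{j,\pm}$ be the function of Lemma 6 for $\pm\Delta_j$. The likelihood ratio of $\mathbf P_\theta$ to $\mathbf P_1$ is $\prod_jL_{j,\theta_j}$, where
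$$L_{j,\pm}=\prod_i\big(1+g_{j,\pm}(X_i)\xi_i\big).$$
Given $\mathbf X$, the pairs $(L_{j,+},L_{j,-})$ are independent under $\mathbf P_1$, and each entry has mean one. For uniformly distributed $\theta$, the conditional probability of recovering $\theta$ is therefore at most
$$\prod_j\tfrac12\mathbf E_1[\max(L_{j,+},L_{j,-})\mid\mathbf X]=\prod_j(1-\varrho_j),\qquad \varrho_j=\tfrac12\mathbf E_1[\min(L_{j,+},L_{j,-})\mid\mathbf X].$$

Put
$$v_n=(1-\varepsilon')\frac{2d}{2\beta+d}\log n,\qquad \Sigma_{j,\pm}=\sum_i\mathbf E_1\big[g_{j,\pm}(X_i)^2\xi_i^2\mid X_i\big].$$
By Lemma 6(c) and (20), $\mathbf E_1\Sigma_{j,\pm}\le(1-\varepsilon'+o(1))v_n$. The summands are $O(\psi_n^2)$, so the variance is $O(\psi_n^2\log n)$. By the Chebyshev and Markov inequalities, with probability tending to one, at least half of the indices $j$ satisfy $\Sigma_{j,\pm}\le v_n$ for both signs.

For such $j$, given $\mathbf X$, each $\log L_{j,\pm}$ has mean at least $-(1/2+o(1))v_n$ and variance $O(v_n)$. By Chebyshev's inequality, both exceed $-(1/2+o(1))v_n$ with conditional probability at least $1/2$. Hence
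$$\varrho_j\ge n^{-(1-\varepsilon')d/(2\beta+d)-o(1)}.$$
It follows that $\sum_j\varrho_j\to\infty$ in probability. The probability of recovering $\theta$ therefore tends to zero, uniformly over all procedures.

Finally, $\Delta_j(x_j)\ge(1-\varepsilon')^3\psi_n>(1-\varepsilon)\psi_n$. If $\|\tilde r_n-r_\theta\|_{\Omega_0}<(1-\varepsilon)\psi_n$, the signs of $\tilde r_n(x_j)-r^{(1)}(x_j)$ recover $\theta$. The average over $\theta$ of the probability of this event thus tends to zero, which proves (ii). ∎

## 7. Conclusion

Under (A1)–(A3), the minimum of the penalized least squares criterion (5) determines both the efficient pointwise variance and the local minimax sup-norm constant for relative error regression with LTRC data. The estimator (8) attains the first. For known smoothness parameters, it comes within any factor $1+\varepsilon$ of the second. Its variance can be arbitrarily smaller than the IPW and conditional PL variances. The results are asymptotic, and we have not studied finite-sample performance, adaptation to smoothness, or observation probabilities that vanish on the range of $Y$.

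## References

Adjoudj L, Bey S, Guessoum Z, Tatachak A (2025). "Nonparametric Relative Error Regression for LTRC Data." *Austrian Journal of Statistics*, **54**, 28–50.

Altendji B, Demongeot J, Laksaci A, Rachdi M (2018). "Functional Data Analysis: Estimation of the Relative Error in Functional Regression under Random Left-Truncation Model." *Journal of Nonparametric Statistics*, **30**, 472–490.

Asgharian M, Wolfson DB (2005). "Asymptotic Behavior of the Unconditional NPMLE of the Length-Biased Survivor Function from Right Censored Prevalent Cohort Data." *The Annals of Statistics*, **33**, 2109–2131.

Bertin K (2004). "Minimax Exact Constant in Sup-Norm for Nonparametric Regression with Random Design." *Journal of Statistical Planning and Inference*, **123**, 225–242.

Bouhadjera F, Ould Saïd E (2022). "Strong Consistency of the Local Linear Relative Regression Estimator for Censored Data." *Opuscula Mathematica*, **42**, 805–832.

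Donoho DL (1994). "Asymptotic Minimax Risk for Sup-Norm Loss: Solution via Optimal Recovery." *Probability Theory and Related Fields*, **99**, 145–170.

Efron B, Johnstone IM (1990). "Fisher's Information in Terms of the Hazard Rate." *The Annals of Statistics*, **18**, 38–62.

Einmahl U, Mason DM (2000). "An Empirical Process Approach to the Uniform Consistency of Kernel-Type Function Estimators." *Journal of Theoretical Probability*, **13**, 1–37.

Fan J, Gijbels I (1994). "Censored Regression: Local Linear Approximations and Their Applications." *Journal of the American Statistical Association*, **89**, 560–570.

Gaïffas S (2007). "Sharp Estimation in Sup Norm with Random Design." *Statistics and Probability Letters*, **77**, 782–794.

Huang CY, Qin J (2013). "Semiparametric Estimation for the Additive Hazards Model with Left-Truncated and Right-Censored Data." *Biometrika*, **100**, 877–888.

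Iglesias-Pérez C, González-Manteiga W (1999). "Strong Representation of a Generalized Product-Limit Estimator for Truncated and Censored Data with Some Applications." *Journal of Nonparametric Statistics*, **10**, 213–244.

Jones MC, Park H, Shin KI, Vines SK, Jeong SO (2008). "Relative Error Prediction via Kernel Regression Smoothers." *Journal of Statistical Planning and Inference*, **138**, 2887–2898.

Khardani S, Slaoui Y (2019). "Nonparametric Relative Regression under Random Censorship Model." *Statistics and Probability Letters*, **151**, 116–122.

Korostelev AP (1993). "An Asymptotically Minimax Regression Estimator in the Uniform Norm up to Exact Constant." *Theory of Probability and Its Applications*, **38**, 737–743.

Maillot B, Viallon V (2009). "Uniform Limit Laws of the Logarithm for Nonparametric Estimators of the Regression Function in Presence of Censored Data." *Mathematical Methods of Statistics*, **18**, 159–184.

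Massart P (1990). "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality." *The Annals of Probability*, **18**, 1269–1283.

Morenz ER, Wolock CJ, Carone M (2024). "Debiased Machine Learning for Counterfactual Survival Functionals Based on Left-Truncated Right-Censored Data." arXiv:2411.09017.

Park H, Stefanski LA (1998). "Relative-Error Prediction." *Statistics and Probability Letters*, **40**, 227–236.

Schick A (1986). "On Asymptotically Efficient Estimation in Semiparametric Models." *The Annals of Statistics*, **14**, 1139–1151.

Tsai WY, Jewell NP, Wang MC (1987). "A Note on the Product-Limit Estimator under Right Censoring and Left Truncation." *Biometrika*, **74**, 883–886.

van der Vaart AW, Wellner JA (1996). *Weak Convergence and Empirical Processes*. Springer-Verlag, New York.

Vardi Y (1989). "Multiplicative Censoring, Renewal Processes, Deconvolution and Decreasing Density: Nonparametric Estimation." *Biometrika*, **76**, 751–761.

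Wang MC (1991). "Nonparametric Estimation from Cross-Sectional Survival Data." *Journal of the American Statistical Association*, **86**, 130–143.

Wang Y, Ying A, Xu R (2024). "A Liberating Framework from Truncation and Censoring, with Application to Learning Treatment Effects." arXiv:2411.18879.

Wu F, Kim S, Qin J, Saran R, Li Y (2018). "A Pairwise Likelihood Augmented Cox Estimator for Left-Truncated Data." *Biometrics*, **74**, 100–108.
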